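# ProbeRTT Can Fail to Synchronize BBR Flows: Exponential Queue Growth in the Fluid Model

Claude

*Autonomous unpublished manuscript*

## Abstract

BBR limits queuing by tying its window to an estimate of the propagation delay. It refreshes this estimate in the ProbeRTT state, which is designed to synchronize across flows and empty the queue. The stability analysis of Scherrer, Legner, Perrig and Schmid assumes that this works, and obtains queues of at most one bandwidth-delay product (BDP).

We restore ProbeRTT to their reduced fluid model and prove that the assumption can fail for both BBRv1 and BBRv2. The failure occurs on one deep-buffered link with equal propagation delays and no other traffic. Suppose that four or more flows adapt on the round-trip time scale and join a short, fast path at separated times within one timer period. Then the round-trip time (RTT) grows geometrically up to a level that does not depend on the propagation delay. Until it gets there, every flow is already starved when it probes. No fixed multiple of the BDP bounds the queue.

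For many flows with a constant adaptation time on short, fast paths, we construct unsynchronized states with an explicit growth exponent, for all probing gains above one. Over a logarithmically long horizon, the RTT doubles about every 5.6 s for BBRv1 and every 15.6 s for BBRv2.

## 1 Introduction

BBR [2] was designed to use a link fully without filling its buffer. Each flow estimates the bandwidth and the propagation delay of its path, and keeps a small multiple of their product in flight. The delay estimate is correct only if the flow occasionally sees an empty queue, and competing BBR flows maintain a standing queue [5].

The design resolves this conflict by self-synchronization. A flow whose estimate is ten seconds old enters ProbeRTT and withdraws data from the network. Other flows see a new minimum RTT, restart their timers, and probe together with it the next time. The designers credit this coordination with the fairness and stability of BBR [2].

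Stability analyses rely on it as well. Scherrer et al. [1] set every delay estimate to the true propagation delay $d$. They then prove local stability of equilibria with queuing delay $d$ for BBRv1 and less than $d/4$ for BBRv2. Later work [3] studies estimates inflated by CUBIC traffic, but treats the BBR flows as synchronized. To our knowledge, the loop formed by delay estimates, bandwidth estimates and timers has not been analyzed rigorously.

This loop has a flaw. The flow that probes next has the oldest delay estimate, and in a growing queue the oldest estimate is the smallest. BBR starves flows with small delay estimates, so the probing flow has no data to withdraw. It sends no signal to the others, mistakes their queue for propagation delay, and builds a larger queue on top of it.

We prove the following results in the fluid model, for one deep-buffered link with equal propagation delays:

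- **Few flows (Theorem 1).** Let at least four flows adapt on the RTT time scale and join a short, fast path at separated times within one timer period. Their probes stay apart while the RTT grows geometrically. The level reached is proportional to the slack between their timers, up to a logarithm of the link rate.
- **Many flows (Theorem 2).** With a constant adaptation time, an unsynchronized regime of exponential growth exists for all probing gains above one, whatever the depth, length and period of ProbeRTT. Large populations on short, fast paths that start near this regime follow it for a logarithmically long time.
- **A common clock (Theorem 3).** On short, fast paths, scheduling the same probes simultaneously keeps the RTT at most $3d$ after the first probe.

Theorem 1 covers the nonlinear dynamics with pacing limits and timer resets, starting from an empty queue.

## 2 Network Fluid Model

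We consider $N$ flows with round-trip propagation delay $d$ on one link. The capacity is normalized to 1, so data volumes are measured in seconds. The RTT $\tau$ is $d$ plus the queue length. Flow $i$ has an effective window $I_i$ and sends at rate $I_i/\tau$. With $V=\sum_i I_i$, the queue equation of [1] reads

$$\dot\tau=\frac V\tau-1,\qquad \tau\ge d. \tag{1}$$

The buffer is unlimited. With a finite buffer, the results apply until it overflows.

## 3 BBR Fluid Model

### 3.1 Bandwidth Probing

Flow $i$ holds a bandwidth estimate $b_i$ (`BtlBw`) and a delay estimate $m_i\le\tau$ (`RTprop`). In the ProbeBW state, its ordinary window $I_i$ and its window $J_i$ during a bandwidth probe are

$$I_i=\max\{w,\ b_i\min(\tau,gm_i)\},\qquad J_i=\max\{w,\ b_i\min(\gamma\tau,Gm_i)\}. \tag{2}$$

Here $w>0$ is the minimum window, that is, the transmission time of four segments. In the ProbeRTT state,

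$$I_i=J_i=\max\{w,\ \rho\,b_im_i\}. \tag{3}$$

| | $\gamma$ | $g$ | $G$ | $\rho$ |
|---|---|---|---|---|
| BBRv1 | 5/4 | 2 | 2 | 0 |
| BBRv2 | 5/4 | 1 | 5/4 | 1/2 |

The bandwidth estimate follows the delivery rate measured in a probe:

$$\theta\,\dot b_i=x_i^{\max}-b_i,\qquad x_i^{\max}=\frac{J_i}{\max\{d,\ V-I_i+J_i\}}. \tag{4}$$

Samples taken in ProbeRTT may raise the estimate but not lower it, so in that state we take the positive part of $x_i^{\max}-b_i$. The maximum in the denominator matters only if $V<d$.

For $m_i=d$, $w=0$, $\theta=1$ and a saturated link, (1), (2) and (4) are the reduced models of [1, §5]. We consider two choices of the adaptation time $\theta$. A constant $\theta$ is the choice made in [1]. The choice $\theta=k\tau$ reflects that BBRv1, and BBRv2 on short paths, count their probing cycles in round trips.

### 3.2 RTT Probing

We replace the assumption $m_i=d$ by the rules of the protocol [2, 3].

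1. A *refresh* occurs when a flow starts or enters ProbeRTT. The estimate $m_i$ is the minimum of $\tau$ since the last refresh.
2. The timer of a flow restarts when the flow starts or leaves ProbeRTT. It also restarts whenever $m_i$ strictly decreases in ProbeBW, which we call a *reset*.
3. When the timer reaches $T$, the flow enters ProbeRTT for a time $h$.

The standard values are $T=10$ s and $h=0.2$ s. A joining flow starts in ProbeBW with $b_i=w/\tau$. Resets are the only way in which one flow can move the timer of another.

## 4 Theoretical Analysis

The proofs are in Appendix A.

### 4.1 Few Flows

**Theorem 1.** *Fix $N\ge4$ and $k\ge1$. There is $c=c(N,k)>0$ such that the following holds for BBRv1 and for BBRv2 with $\theta=k\tau$.*

*Let flow 1 start at $t_1=0$ with an empty queue and the correct estimates $b_1=1$, $m_1=d$. Let the other flows join at times $t_2<\dots<t_N<T$, where the gaps $t_2-t_1,\dots,t_N-t_{N-1},T-t_N$ are all at least $h+\delta$. Assume $\delta\ge3w$, $w\le cd$, and*

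$$d\le\tau_\star:=\frac{c\,\delta}{\ln(\delta/w)}.$$

*Then the RTT reaches $\tau_\star$. Until it does:*

1. *The flows refresh in cyclic order, at least $h+\delta/2$ apart. No two are in ProbeRTT together.*
2. *From the $n$-th refresh on, $\tau\ge d\,r^{\lfloor(n-1)/2\rfloor}$, with $r=1.8$ for BBRv1 and $r=1.1$ for BBRv2.*
3. *Whenever a flow enters ProbeRTT, all but at most three flows are already at the minimum window $w$, and the entering flow is among them.*

The level $\tau_\star$ does not depend on $d$. If $d\to0$ while the BDP in segments stays fixed, then $\tau_\star/d\to\infty$. Hence four BBR flows on a sufficiently short and fast path overflow a buffer of any prescribed number of BDPs.

The start times are not exceptional. Suppose that three flows join the first at independent uniform times in $[0,T]$. With the standard timers and $\delta=50$ ms, the gap condition holds with probability $0.9^3\approx0.73$.

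Some inflation by late arrivals is expected, but the arrivals alone raise the RTT by a factor of at most $3^N$ (Appendix A.3). The content of Theorem 1 is that ProbeRTT continues the inflation that it is meant to remove.

### 4.2 Many Flows

Theorem 1 needs adaptation that is fast enough to starve old flows. With many flows, starvation is unnecessary, because each probe withdraws only a small share of the traffic.

We now allow arbitrary parameters $\gamma>1$, $G>1$, $0<g\le G$ and $0\le\rho<1$, and arbitrary constants $T,h,\theta>0$. Put $P=T+h$. The *age* $a\in[0,P)$ of a flow is the time since it last entered ProbeRTT. Define

$$\alpha(z)=\min(\gamma,Gz),\qquad \beta_a(z)=\begin{cases}\rho z,&a<h,\\ \min(1,gz),&a\ge h.\end{cases}$$

If the RTT grows like $e^{\lambda t}$, a flow of age $a$ has $m_i/\tau=e^{-\lambda a}$. For small flows sending at total rate 1, the bandwidth estimate returns to its initial value after one cycle exactly when

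$$\int_h^P\alpha(e^{-\lambda a})\,da=T. \tag{5}$$

The left side exceeds $T$ at $\lambda=0$, tends to 0, and decreases strictly wherever it is below $\gamma T$. So (5) has a unique root $\lambda>0$.

Let $B>0$ be the continuous function that is constant on $[0,h]$ and satisfies

$$\theta\,\frac{d\ln B}{da}=\alpha(e^{-\lambda a})-1\ \text{ on }[h,P],\qquad \frac1P\int_0^PB(a)\,\beta_a(e^{-\lambda a})\,da=1. \tag{6}$$

By (5), $B(P)=B(0)$. Finally, put $\tau_0=de^{\lambda P}$.

**Theorem 2.** *There is $c>0$, depending only on $\gamma,g,G,\rho,T,h,\theta$, with the following property. Let*

$$N^{-1/3}+\frac dT+\frac{Nw}d\le\varepsilon\le c.$$

*Draw initial ages $a_i$ independently and uniformly from $[0,P)$, with the timer at $a_i-h$ if $a_i\ge h$. Let $\tau(0)$, $m_i(0)$ and $b_i(0)$ lie within a factor $e^{\pm\varepsilon}$ of $\tau_0$, $\tau_0e^{-\lambda a_i}$ and $B(a_i)/N$, respectively.*

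*With probability at least $1-2\exp(-2N^{1/3})$, no timer is reset during $0\le t\le cT\ln(1/\varepsilon)$, and throughout this interval*

$$\left|\ln\frac{\tau(t)}{\tau_0}-\lambda t\right|\le\sqrt\varepsilon.$$

The RTT thus grows by a positive power of $1/\varepsilon$. For the standard parameters, (5) gives:

| | $\lambda$ | Doubling time |
|---|---|---|
| BBRv1 | 0.124 s⁻¹ | 5.6 s |
| BBRv2 | 0.0445 s⁻¹ | 15.6 s |

The exponent depends on neither the probe depth $\rho$ nor the adaptation time $\theta$.

### 4.3 Probing by a Common Clock

The next result, which is much simpler, identifies the timing of the probes as the cause of the failure.

**Theorem 3.** *Let $N$ BBRv1 flows or $N$ BBRv2 flows start as in Theorem 1, but at arbitrary times in $[0,T)$ and with either choice of $\theta$. Suppose that they ignore their timers and all enter ProbeRTT at the times $T,T+P,T+2P,\dots$. If $Nw\le d/20$ and $4\cdot3^Nd\le h$, then $\tau(t)\le3d$ for all $t\ge T+h$.*

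## 5 Insights and Discussion

### 5.1 Insights into BBR

**Insight 1 (The queue bounds depend on the delay estimates).** *The stability results of [1] describe flows with correct delay estimates. In the same model, ordinary staggered arrivals can drive the estimates away from the truth by an arbitrarily large factor.*

**Insight 2 (Unfairness disables synchronization).** *A flow can reset other timers only if its probe lowers the RTT. BBR gives the least bandwidth to the flow whose probe is due next.*

**Insight 3 (Deeper probes do not remove the growing regime).** *In Theorem 1, probing flows are already at the minimum window. In Theorem 2, $\lambda>0$ for every probe depth, length and period. It suffices that $\gamma>1$ and $G>1$, which a flow needs in order to probe above its current estimate.*

### 5.2 Limits of the Model

Our results are mathematical, and we have not run experiments. The reduced model omits the start-up phase, loss, feedback delay and measurement noise. It replaces the maximum filter for bandwidth by (4), and it does not represent the two RTT filters of BBRv3. Sarpkaya et al. [13] report that the full model of [1] loses accuracy in some deep-buffer settings with loss-based competitors.

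The constants $c$ are small and not optimized, so the theorems do not give a numerical delay for a given link. Both growth results cover a finite horizon. They do not exclude that the flows synchronize after the queue has become large.

## 6 Related Work

The closest idea is due to Ma et al. [4]. They show that BBR flows with larger delay estimates starve the others. They also demonstrate exponential RTT growth when two receivers take turns adding artificial delay. Theorem 1 shows that ProbeRTT makes honest flows run such a race with real queuing delay.

Hock et al. [5] measure the standing queue of BBR, and Scholz et al. [6] study its synchronization experimentally. Philip et al. [8] observe unfairness among thousands of BBR flows and suggest lost synchronization as a possible cause. Theorem 2 exhibits an unsynchronized regime for large populations, although we do not claim that it explains their measurements.

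Ware et al. [7] and Scherrer, Perrig and Schmid [3] model delay estimates that are inflated by loss-based competitors. Arun et al. [12] prove starvation under non-congestive delay variation. Our results need neither ingredient.

Inflated base delays are a classical problem for Vegas and FAST [9, 10]. A pause by one flow is known to be an incomplete remedy [10]. Ros and Welzl [11] show that expiring base-delay measurements can increase the delay of LEDBAT. BBR's synchronized probing is meant to prevent such effects, and our analysis includes that mechanism. The regime in Theorem 2 is analogous to the incoherent state of coupled oscillators [14].

## 7 Conclusion

BBR needs synchronized probes to learn the propagation delay, and it needs a visible drop in the queue to synchronize its probes. In the fluid model, both versions can lack both while the queue grows by an arbitrarily large factor. A common clock prevents this on a single short, fast path. It remains open whether a rule without clocks gives a comparable guarantee for heterogeneous delays and multiple bottlenecks.

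## A Analysis Proofs

Between mode changes, the right-hand sides are locally Lipschitz, and the running minimum is Lipschitz in the supremum norm. Solutions therefore exist and are unique. Differential inequalities are meant almost everywhere. We write $S=\sum_ib_i$ and $s_i=I_i/V$.

### A.1 Proof of Theorem 1

We drop the constraint in (1) and the maximum in (4). The proof shows that $\tau,V\ge d$, so this changes nothing. A prime on a state variable denotes its derivative in the time $\sigma$ given by $d\sigma=dt/(k\tau)$. Then

$$\tau'=k(V-\tau),\qquad b_i'=x_i^{\max}-b_i,$$

with the positive part taken in ProbeRTT. Put $f(s)=5s/(4+s)$. Since $I_i\le J_i\le\gamma I_i$,

$$s_i\le x_i^{\max}\le\min\{J_i/V,\ f(s_i)\}, \tag{7}$$

and $x_i^{\max}=f(s_i)$ if $J_i=\gamma I_i$. Summing over flows gives

$$(S-1)'\ge-(S-1)+\sum_i(x_i^{\max}-s_i). \tag{8}$$

Flow 1 alone is stationary. Once flow 2 has joined, $S>1$ forever by (8). From then until the first ProbeRTT we have $V\ge S\min_im_i$, so $\tau'>0$ whenever $\tau=\min_im_i$. Hence $\tau,V\ge d$ during this time. Afterwards, the same follows from the barriers constructed next.

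#### A.1.1 A barrier for the RTT

Call a state *safe at level $\ell$* if:

- **(S1)** $\tau>\ell$ and $U:=\sum_i\min(\ell b_i,I_i)>\ell$.
- **(S2)** Every flow with $Gm_i<\ell$ has $b_i\le w/\ell$. Every flow in ProbeRTT has $b_i\le w/\ell$ and $\rho m_i\le\ell$.
- **(S3)** For BBRv2, every flow with $m_i<\ell$ has $m_ib_i\le\max(w,5m_i-4\ell)$.

Flows covered by (S2) have $I_i=J_i=w$.

**Lemma 1.** *Safety at level $\ell$ persists as long as each flow that enters ProbeRTT does so with $b_i\le w/\ell$ and $\rho\tau\le\ell$.*

*Proof.* Consider the time before (S1) first fails. Then $V\ge U>\ell$. Between refreshes, estimates below $\ell$ are constant, and no other estimate falls below $\ell$.

A flow covered by (S2) has $x_i^{\max}=w/V<w/\ell$, so (S2) persists. For (S3), put $z_i=m_ib_i$. At $z_i=\max(w,5m_i-4\ell)$,

$$z_i'=z_i\,\frac{5m_i-4V-z_i}{4V+z_i}<0,$$

so (S3) persists.

We claim that $u_i=\min(\ell b_i,I_i)$ satisfies $u_i'+u_i\ge\ell s_i$. If the flow is covered by (S2), or is in ProbeBW with $gm_i\ge\ell$, then $u_i=\ell b_i$ and the claim follows from (7). For BBRv1 this covers all flows.

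What remains are BBRv2 flows with constant $m_i<\ell$. Their $u_i$ equals one of three functions at each time.

- If $u_i=\ell b_i$, use (7) again.
- If $u_i=w$, then $u_i'+u_i=s_iV\ge\ell s_i$.
- If $u_i=z_i>w$, then (S3) gives $s_i\le z_i/\ell\le5m_i/\ell-4$. Hence $u_i'+u_i=5m_is_i/(4+s_i)\ge\ell s_i$.

Thus $U'\ge\ell-U$ and $\tau'\ge k(\ell-\tau)$. A join increases $U$. Entering or leaving ProbeRTT leaves $u_i=\ell b_i$ unchanged. So neither strict inequality in (S1) can fail. ∎

#### A.1.2 The induction

Let $t_n$ be the time of the $n$-th refresh. We call the refreshing flow *flow $n$*, reading flow indices modulo $N$. *Phase $n$* is the interval $[t_n,t_{n+1})$. Flow $n$ is in ProbeBW from time $e_n$, where $e_n=t_n$ for $n\le N$ and $e_n=t_n+h$ otherwise. Let $M_n$ be its delay estimate at the end of phase $n$, so that $M_1=M_2=d$.

Put $\gamma_N=5N/(4N+1)$, $\nu=1/(100N)$ and $\kappa=\frac59(1-\nu)>0.554$. Define $\ell_1=0.9d$ and, for $n\ge2$,

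$$\ell_n=1.8\,M_{n-1}\quad\text{(BBRv1)},\qquad \ell_n=\kappa(M_{n-1}+M_n)\quad\text{(BBRv2)}.$$

For every phase $n\ge2$ that starts before $\tau$ reaches $\tau_\star$, we prove:

- **(H1)** The state just after $t_n$ is safe at level $\ell_{n-1}$.
- **(H2)** $\tau(t_n)\le g\gamma_N(1+\nu)M_{n-1}$.
- **(H3)** No flow other than flow $n$ is reset in phase $n$.

These hold for $n=2$. Assume that they hold up to $n$.

**Growth of the levels.** For $2\le j\le n$, (H1) and (H3) give $M_j\ge\max(M_{j-1},\ell_{j-1})$. Hence the levels are nondecreasing, and

$$\ell_j\ge rM_{j-1},\qquad M_j\ge\ell_{j-1}. \tag{9}$$

Let $n\ge4$. For BBRv1, (9) gives $\ell_n\ge3.24M_{n-3}$. For BBRv2, we have $M_{n-1}\ge2\kappa M_{n-3}$ and $M_n\ge\kappa(2\kappa+1)M_{n-3}$. Therefore $\ell_n\ge\kappa^2(2\kappa+3)M_{n-3}>1.26M_{n-3}$. In both cases,

$$GM_{n-3}<\ell_n. \tag{10}$$

**Conventions.** Put $\ell=\ell_{n-1}$, $\omega=w/\ell$ and $L=\ln(1/\omega)$. The letter $C$ denotes constants that depend only on $N$ and $k$. Since $w\le cd$, we may take $\omega$ as small as these constants require. A $\sigma$-duration is *short* if it is at most $CL$. Lemmas 3–5 assume that their short durations elapse before $t_{n+1}$, which we verify in §A.1.5.

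**A priori bounds.** By concavity, $\sum_if(s_i)\le\gamma_N$. Joining flows and flows in ProbeRTT have $b_i\le w/d$. So $\tilde S=\sum_i(b_i-w/d)_+$ satisfies $\tilde S'\le\gamma_N-\tilde S$, and

$$S\le\gamma_N+Nw/d\le1.3. \tag{11}$$

Consequently $V\le3\max_im_i$, and $\tau,V\le3\tau(t_j)$ in each phase $j$. Moreover, (H2) and (9) give $\tau(t_n)\le3M_{n-1}\le9\ell$. The same bounds held in earlier phases, and $b_i'\ge w/V-b_i$. Hence

$$\ell<\tau\le C\ell,\qquad \ell<V\le C\ell,\qquad \omega/C\le b_i\le1. \tag{12}$$

These bounds hold in phase $n$. They also hold in phase $n+1$ if that phase is safe at level $\ell_n$.

**Lemma 2.** *Suppose that two flows satisfy $I_j\ge A_jb_j$ and $J_j\ge\eta A_jb_j$ on an interval of length $\sigma$, for constants $0<A_1,A_2\le C\ell$ and $\eta\in(1,\gamma]$. Then, over this interval,*

$$\int V\ge\frac\eta{1+\eta}(A_1+A_2)\,\sigma-C\ell L.$$

*Proof.* The rate $x_j^{\max}$ increases with $J_j$, so

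$$x_j^{\max}\ge\frac{\eta A_jb_j}{V+(\eta-1)I_j}. \tag{13}$$

The inequality $1/z-1\ge1-z$ now gives $\eta A_j(\ln b_j)'\ge\eta A_j-V-(\eta-1)I_j$. Add these two inequalities, bound the sum of the two windows by $V$, and integrate. By (12), each $\ln b_j$ changes by at most $CL$. ∎

#### A.1.3 One phase of BBRv1

**Lemma 3.** *Within a short time after $e_n$, the state is safe at level $\ell_n$.*

*Proof.* For BBRv1, $\tau>\ell'$ and (S2) imply $U=\ell'S>\ell'$ at any level $\ell'$. In particular, safety at one level implies safety at all lower levels. Since $\ell_n\le C\ell$, it suffices to raise a safe level $\ell'\in[\ell,\ell_n]$ to $(1+\epsilon)\ell'$ in a short time, for a constant $\epsilon>0$.

Flows $n-1$ and $n$ have estimates at least $M_{n-1}\ge\ell'/1.8$. Lemma 2 applies with $A_1=A_2=\ell'$ and $\eta=10/9$, so on every interval of length $\sigma$,

$$\int V\ge\tfrac{20}{19}\ell'\sigma-C\ell L. \tag{14}$$

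Put $\ell''=(1+3\epsilon)\ell'$, and call a flow *old* if $2m_i<\ell''$. The set of old flows is fixed, because $\tau>\ell'$. An old flow with $b_i\ge w/\ell'$ has $J_i\le\ell''b_i$, and so

$$(\ln b_i)'\le\frac{\ell''}V-1\le3\epsilon-\frac{V-\ell'}{C\ell}.$$

By (14) and $V>\ell'$, the integral of the right side over any interval of length $\sigma$ is at most $3\epsilon\sigma-(c_1\sigma-C_1L)_+$. The constants $c_1,C_1>0$ do not depend on $\epsilon$. Choose $\epsilon$ so that $3\epsilon\le\min\{c_1/2,\ c_1/(2C_1),\ 1/38\}$.

This bound never exceeds $L/2$, and it decreases linearly once $\sigma\ge C_1L/c_1$. Hence every old flow reaches $b_i\le w/\ell'$ in a short time. Afterwards it satisfies $b_i\le\omega e^{L/2}=\sqrt\omega$.

From then on, $S>1$ gives

$$V\ge(1-N\sqrt\omega)\min(\tau,\ell'').$$

So $(\ln\tau)'\ge-kN\sqrt\omega$ while $\tau\le\ell''$. The integrals of $\tau$ and $V$ differ by at most $C\ell$, so (14) shows that $\tau$ cannot stay below $\ell''$ for longer than $CL$. After another short time, therefore, $\tau\ge\ell''e^{-CL\sqrt\omega}$ holds permanently. For small $\omega$, this yields $\tau,V\ge(1+2\epsilon)\ell'$.

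Finally, consider a flow with $2m_i<(1+\epsilon)\ell'$. Whenever $b_i\ge w/((1+\epsilon)\ell')$, it has $(\ln b_i)'\le-\epsilon/(1+2\epsilon)$. So (S2) holds at level $(1+\epsilon)\ell'$ after a further short time. ∎

The level $\ell_n$ may lie below the estimate of flow $n$. Even a tiny late decrease of $\tau$ could then reset its timer, so this needs a separate argument.

By (10), the refresh at $t_{n+1}$ preserves safety at level $\ell_n$. If that refresh is an entry into ProbeRTT, the previous estimate of the entering flow satisfies $2m_i\le0.62\,\ell_n$.

**Lemma 4.** *From a short time after $e_n$ until the end of phase $n+1$, flow $n$ is not reset.*

*Proof.* Let $\sigma_0$ be the time given by Lemma 3. Suppose that a reset occurs at a time $\sigma_1$ more than a sufficiently large multiple of $L$ after $\sigma_0$. Values at $\sigma_1$ are left limits. With $\mu=\tau(\sigma_1)\in(\ell_n,C\ell]$, we have

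$$\tau\ge\mu\ \text{ on }[\sigma_0,\sigma_1],\qquad V(\sigma_1)\le\mu. \tag{15}$$

Let $H$ contain flow $n$ and, from time $e_{n+1}$ on, flow $n+1$. Let $O$ contain all other flows present. Write $S_H$ and $S_O$ for the corresponding sums of $b_i$.

Flows in $H$ satisfy $I_j\ge\mu b_j$ and $J_j\ge\gamma\mu b_j$. For $i\in O$, let $v_i=2m_i(\sigma_0)\le\frac{10}9\mu$. Then $J_i\le\max(w,v_ib_i)$ in both protocol states. A flow in ProbeRTT has $b_i\le\omega$ and $v_i\le0.62\mu$.

*Step 1: $H$ holds a constant share.* If $S_H/S_O$ is below a small constant $c_0$, then $S_O\ge1/2$ and $\sum_Hs_j\le1/4$. In that case (13) and (7) give

$$(\ln S_H)'\ge\frac{20\mu}{17V}-1,\qquad(\ln S_O)'\le\frac{10\mu}{9V}-1+C\omega.$$

So $\ln(S_H/S_O)$ grows at rate at least $1/C$ whenever the ratio is below $c_0$. Adding flow $n+1$ to $H$ only increases the ratio. After a short time, therefore, $S_H\ge1/C$ and $\sum_Hs_j\ge1/C$ hold up to $\sigma_1$.

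*Step 2: Probing creates a surplus.* Since $(\ln\tau)'\ge-k$, we have $\tau\le1.6\mu$ during the last $1/(10k)$ time units before $\sigma_1$. There, the flow $j\in H$ with the largest share has $J_j=\gamma I_j$. Hence

$$x_j^{\max}-s_j=\frac{s_j(1-s_j)}{4+s_j}\ge\frac1{C\mu}\sum_{i\in O}I_i.$$

Each flow that is in $O$ at $\sigma_1$ has $I_i\ge I_i(\sigma_1)/C$ on this interval. Indeed, either $I_i(\sigma_1)=w$, or the flow was in ProbeBW throughout and $(\ln b_i)'\le C$ by (12). Integrating (8) gives a constant $c_2\in(0,1]$ with

$$\mu(S-1)\ge c_2\sum_{i\in O}I_i\quad\text{at }\sigma_1. \tag{16}$$

*Step 3: The flows in $O$ have little deficit.* Put $\epsilon=c_2/2$. We show that

$$\mu b_i\le(1+\epsilon)I_i\quad\text{at }\sigma_1,\text{ for all }i\in O. \tag{17}$$

By (7), $(\ln S_H)'\ge\mu/V-1$. A ProbeBW flow in $O$ with $v_i\le(1-\epsilon/4)\mu$ and $b_i\ge2w/\mu$ therefore satisfies

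$$\big(\ln(b_i/S_H)\big)'\le-\frac{\epsilon\mu}{4V}.$$

By Step 1, all flows with $v_i\le(1-\epsilon/4)\mu$ have $b_i\le C\omega$ after a short time. Every other flow has $I_i\ge(1-\epsilon/4)\mu b_i$. Since $S>1$, it follows that $V\ge(1-\epsilon/3)\mu$ from then on.

If $v_i\ge\mu/(1+\epsilon)$, the flow is in ProbeBW and (17) is immediate. Otherwise, whenever $b_i\ge(1+\epsilon)w/\mu$,

$$\frac{x_i^{\max}}{b_i}\le\frac1{(1+\epsilon)(1-\epsilon/3)}\le\frac1{1+\epsilon/3}.$$

So $b_i\le(1+\epsilon)w/\mu$ after a short time, which elapses before $t_{n+1}$. This bound then persists in both protocol states, and (17) follows.

The set $O$ contains flow $n-1$. Combining (16) and (17) gives

$$V(\sigma_1)\ge\mu S-\epsilon\sum_OI_i\ge\mu+\epsilon\sum_OI_i>\mu,$$

which contradicts (15). ∎

#### A.1.4 One phase of BBRv2

**Lemma 5.** *Within a short time after $e_n$, the state is safe at level $\ell_n$, and $\ell_n>M_n$.*

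*Proof.* We choose a small $\epsilon$, then a large $K$, and finally require $\omega$ to be small. Within this proof, $C$ does not depend on $\epsilon$ or $K$.

Divide the time after $e_n$ into blocks of length $KL$. By (H3), the only delay estimate that can change is $m_n$, which is nonincreasing. On one of the first $C/\epsilon$ blocks, $m_n$ falls by at most $\epsilon\ell$. We work on this block.

Let $A\ge\ell$ be the value of $m_n$ at the end of the block. Put $F=\frac59(M_{n-1}+A)$ and $\ell^*=(1-\nu)F$. Since $\frac59(1+1/\gamma_N)=1+\frac1{9N}$, (H2) gives

$$\ell^*\ge\frac{1-\nu}{1+\nu}\Big(1+\frac1{9N}\Big)A\ge\Big(1+\frac1{20N}\Big)A.$$

For small $\epsilon$, all delay estimates are thus below $\ell^*$ throughout the block.

Put $z_i=m_ib_i$ and $Z=\sum_iz_i$, so that $Z\le V\le Z+Nw$. By (12),

$$z_i'=z_i\,\frac{5m_i-4Z-z_i}{4Z+z_i}+b_im_i'+O(w). \tag{18}$$

Let $F_0=F-\epsilon\ell$ and $p_i=(5m_i-4F_0)_+$, and define

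$$E=(F_0-Z)_++\sum_i(z_i-p_i)_+.$$

Consider the contribution of the first term of (18) to $E'$.

- If $Z<F_0$, the flows with $z_i>p_i$ cancel. Every other flow has $5m_i-4Z-z_i>0$, so the contribution is nonpositive.
- If $Z\ge F_0$, each flow with $z_i>p_i$ has $5m_i-4Z-z_i\le-4(Z-F_0)$. The contribution is at most $-\frac{4(Z-F_0)}{5Z}E$.

Therefore

$$E'\le-\frac{(Z-F_0)_+}{C\ell}\,E+Cw+C|m_n'|.$$

Apply Lemma 2 to flows $n-1$ and $n$ with $\eta=\gamma$. Over the first $\sigma$ time units of the block, it gives $\int(Z-F_0)\ge\epsilon\ell\sigma/2-C\ell L$. On the second half of the block, we obtain

$$E\le C\ell\exp\!\Big(-\frac{(\epsilon K/4-C)L}{C}\Big)+CwKL+C\epsilon\ell\le C\epsilon\ell,$$

for large $K$ and small $\omega$. Thus $V\ge Z\ge F-C\epsilon\ell\ge(1+\nu/2)\ell^*$ there, provided that $\epsilon$ is small.

It remains to check safety at level $\ell^*$. We have $U\ge Z>\ell^*$, because all $m_i<\ell^*$. After a bounded time, $\tau>\ell^*$, and so $m_n=A$. A flow that violates (S2) has $(\ln b_i)'\le\ell^*/V-1$. A flow that violates (S3) has $(\ln b_i)'\le-4(V-\ell^*)/(5V)$. Both rates are at most $-1/C$, so for large $K$ all violations end within the block.

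By Lemma 1, $m_n$ stays equal to $A$ for the rest of the phase. Hence $M_n=A$ and $\ell_n=\ell^*$. ∎

#### A.1.5 Closing the induction

After a short time, all delay estimates are constant and at most $M_n$. By (11), $V\le g(\gamma_N+Nw/d)M_n+Nw$. Since $\tau'=k(V-\tau)$, we have $\tau\le g\gamma_N(1+\nu)M_n$ after a further bounded time. This proves (H2) for $n+1$.

If $n\ge N$, the flow that refreshes at $t_{n+1}$ has estimate at most $M_{n-3}$. By (10) and (S2), it has $b_i\le w/\ell_n$. For BBRv2, also $\rho\tau\le M_n<\ell_n$. Lemma 1 gives (H1) for $n+1$.

Flows older than flow $n$ have estimates below $\ell_n$ and cannot be reset. Flow $n$ is covered by Lemma 4 or Lemma 5. This proves (H3) for $n+1$.

**Timing.** By (12), the short durations of phase $j$ take real time at most $D_j=C\ell_{j-1}\ln(\ell_{j-1}/w)$ in total. Put $D_1=0$. The timer of flow $j$ restarts for the last time at $e_j+\xi_j$, where $0\le\xi_j\le D_j$. Its next refresh is due at $t_{j+N}=e_j+\xi_j+T$. Hence $t_{N+1}=T$ and

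$$t_{j+N+1}-t_{j+N}\ge t_{j+1}-t_j-D_j.$$

Every gap scheduled at the start of phase $n$ is therefore at least $h+\delta-\sum_{j<n}D_j$.

By (9), the levels grow by a factor of at least 1.1 every two phases. Also $\ell_{n-1}<\tau_\star\le\delta$. For small $c$, this gives

$$\sum_{j\le n}D_j\le C\tau_\star\ln(\tau_\star/w)\le Cc\,\delta\le\delta/2.$$

So the cyclic order is preserved, and all gaps are at least $h+\delta/2$. In particular, $t_{n+1}-e_n\ge D_n$, as the lemmas assumed.

This proves statement 1. Statement 2 follows from (H1) and (9), and statement 3 from (10) and (S2). Every phase is finite and the levels grow geometrically, so $\tau$ reaches $\tau_\star$. ∎

### A.2 Proof of Theorem 2

Constants now depend only on the parameters listed in the theorem.

By the Dvoretzky–Kiefer–Wolfowitz inequality [15], the empirical distribution function of $N$ independent samples deviates from the true one by more than $x$ with probability at most $2e^{-2Nx^2}$. Take $x=N^{-1/3}$, and assume that this deviation does not occur. Integration by parts then shows, for every fixed $P$-periodic function $\chi$ of bounded variation on a period, that

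$$\frac1N\sum_i\chi(a_i+t)=\frac1P\int_0^P\chi+O(\varepsilon)\quad\text{uniformly in }t. \tag{19}$$

The integrand in (5) is nonincreasing, has mean 1, and is not constant. Hence $ge^{-\lambda P}\le Ge^{-\lambda P}<1$. Choose $a_0\in(0,T/2]$ and a small $c_0\in(0,\lambda h/2)$ such that $ge^{-\lambda a+c_0}\le1$ for all $a\ge P-a_0$.

Put $\tau^*(t)=\tau_0e^{\lambda t}$, $u=\ln(\tau/\tau^*)$ and $a_i(t)=a_i+t\bmod P$. Define

$$\varphi(t)=\max\Big\{\varepsilon,\ \sup_{s\le t}|u(s)|\Big\},\qquad\psi(t)=\sup_{s\le t}\max_i\Big|\ln\frac{Nb_i(s)}{B(a_i(s))}\Big|,$$

with $\varphi=\varepsilon$ at negative times. We work up to the first time at which $\varphi+\psi+\varepsilon e^{\lambda t}$ reaches $c_0$.

**Timers.** Until the first reset, flow $i$ has age $a_i(t)$. Since $\tau^*$ increases, $m_i(t)$ lies within a factor $e^{\pm\varphi(t)}$ of $\tau^*(t-a_i(t))$. A flow in ProbeBW has age at least $h$, so

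$$m_i\le\tau^*(t)\,e^{-\lambda h+\varphi}<\tau^*(t)\,e^{-\varphi}\le\tau.$$

Hence no reset occurs. A flow of age at least $P-a_0$ has not changed its estimate since time $\max(0,t-T/2)$. For such a flow, the error factor improves to $e^{\pm\varphi(t-T/2)}$.

**Bandwidth estimates.** The total sending rate is

$$y=\frac V\tau=\sum_ib_i\,\beta_{a_i(t)}(m_i/\tau)+O(\varepsilon).$$

By (6) and (19), $|y-1|\le C(\varphi+\psi)$. For small $c_0$, this has three consequences. We have $\tau,V>d$. The minimum window is inactive in ProbeBW. In ProbeRTT, $x_i^{\max}\le b_i$, so $b_i$ is constant.

In ProbeBW,

$$\theta\,\frac{d\ln b_i}{dt}=\frac{\alpha(m_i/\tau)}{y+O(1/N)}-1.$$

Comparing with (6), and using $B(P)=B(0)$, we obtain

$$\psi(t)\le\varepsilon+C\int_0^t(\varphi+\psi). \tag{20}$$

**RTT.** We claim that

$$\varphi(t)\le\varphi(t-T/2)+C\big(\psi(t)+\varepsilon e^{\lambda t}\big). \tag{21}$$

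This is trivial if $\varphi(t)=\varepsilon$. Otherwise, let $s\in(0,t]$ be the first time with $|u(s)|=\varphi(t)$, and put $\Delta=\varphi(s)-\varphi(s-T/2)$. We use left limits at $s$ and the identity $\dot u=(y-1)/\tau-\lambda$.

Suppose that $u(s)>0$. Then $\dot u\ge0$, so $y\ge1$. Every flow has $m_i/\tau\le e^{-\lambda a_i(s)}$, and flows of age at least $P-a_0$ have $m_i/\tau\le e^{-\lambda a_i(s)-\Delta}$. For these older flows $\beta$ is linear, and by (19) they carry a constant share of the rate. Hence

$$1\le y\le1-\Delta/C+C(\psi+\varepsilon).$$

Suppose that $u(s)<0$. Then $y\le1+\lambda\tau\le1+C\varepsilon e^{\lambda t}$, because $d/T\le\varepsilon$. Every flow has $m_i/\tau\ge e^{-\lambda a_i(s)}$, and the older flows have $m_i/\tau\ge e^{-\lambda a_i(s)+\Delta}$. Hence $y\ge1+\Delta/C-C(\psi+\varepsilon)$. In both cases, (21) follows.

**Conclusion.** Let $\|\chi\|=\sup_te^{-Kt}\chi(t)$ over the interval considered, where $K\ge\lambda$. From (20) and (21),

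$$\|\psi\|\le\varepsilon+\frac CK\big(\|\varphi\|+\|\psi\|\big),\qquad\|\varphi\|\le e^{-KT/2}\|\varphi\|+C\big(\|\psi\|+\varepsilon\big).$$

For a large constant $K$, these imply $\varphi+\psi+\varepsilon e^{\lambda t}\le C\varepsilon e^{Kt}$. If $c$ is small and $t\le cT\ln(1/\varepsilon)$, the right side is at most $\sqrt\varepsilon<c_0$. So the interval considered contains all these times. ∎

### A.3 Proof of Theorem 3

We have $S\ge1$ at all times. Indeed, in ProbeBW we have $V\ge dS$, so (8) applies in the time $\int dt/\theta$. In ProbeRTT, no $b_i$ decreases.

During a common ProbeRTT, all flows have the same estimate $m$, and $V\ge\rho mS\ge\rho m$. So $x_i^{\max}\le\max(w/d,b_i)$, and $\tilde S=\sum_i(b_i-w/d)_+$ is constant. In ProbeBW, (7) gives $\theta\,d\tilde S/dt\le\gamma-\tilde S$. Hence $S\le1.3$ and $V\le3\max_im_i$ at all times.

Each join therefore at most triples the upper bound on the RTT, and $\tau\le3^Nd$ up to time $T$.

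In ProbeRTT, $V\le0.65\tau+Nw\le0.7\tau$. So $\dot\tau\le-0.3$ until $\tau=d$, which takes less than $4\cdot3^Nd\le h$. All flows leave ProbeRTT with $m_i=d$, and therefore $\tau\le3d$ until the next ProbeRTT. The argument repeats in every period. ∎
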